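# Sharp Excess Risk Rates for Wasserstein Autoencoders, Free of the Data Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wasserstein Autoencoders (WAEs) train an encoder and a generator by minimizing a reconstruction cost plus a penalty that matches the encoded data to a prior on $[0,1]^\ell$. Existing bounds on their excess risk depend on the intrinsic dimension $d_\mu$ of the data, and are of order $n^{-1/(2+d_\mu)}$ for Lipschitz models. We show that the same estimator, with different network sizes, has rates that depend neither on $d_\mu$ nor on the smoothness of the model. For uniform or truncated Gaussian priors, the rate is $n^{-1}$ with the squared MMD penalty and $n^{-1/(\ell\vee2)}$ with the Wasserstein penalty, up to logarithms. For arbitrary priors, the rates are $n^{-(\ell+1)/(2\ell+1)}$ and $n^{-1/(\ell+2)}$. All four exponents are optimal for approximate empirical minimizers over networks of polylogarithmic depth. We also show that the minimax excess risk over all randomized procedures is zero for every non-atomic prior.

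## 1 Introduction

Generative autoencoders learn a sampler and a latent representation of the data together. Variational Autoencoders (Kingma and Welling, 2014) do this by pulling the code of each observation towards a prior. Wasserstein Autoencoders (Tolstikhin et al., 2018) ask only that the distribution of all the codes be close to the prior, which permits deterministic encoders. Closeness is measured adversarially or by a Maximum Mean Discrepancy (MMD).

The statistical study of WAEs was begun by Chakrabarty and Das (2021). To our knowledge, the best bounds on the excess risk of trained networks are those of Chakraborty and Bartlett (2024, Theorem 8), referred to below as CB. They assume a true encoder and generator of Hölder smoothness $\alpha_e$ and $\alpha_g$. For any $s$ above the Minkowski dimension $d_\mu$ of the data, they obtain, up to logarithms,
$$n^{-\frac1{\max\{2+p_{\rm CB},\,\ell\}}}\ \text{ for }\mathscr W_1,\qquad n^{-\frac1{2+p_{\rm CB}}}\ \text{ for }\mathrm{MMD}^2,\qquad p_{\rm CB}=\max\Big\{\frac{\ell}{\alpha_g},\frac{s}{\alpha_e(\alpha_g\wedge1)}\Big\}.\tag{1}$$
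These rates resemble those of Generative Adversarial Networks (GANs), and CB leave their optimality open.

The bounds (1) are proved by approximating the true encoder and generator. However, the WAE objective has other near-solutions, which much smaller networks can represent. We use these to find the sharp rates. Our contributions are as follows.

- For the $\mathrm{MMD}^2$ penalty, we improve (1) for every value of the parameters. Our exponent always exceeds $1/2$, while that of (1) is always below $1/2$. The rate is $\tilde O(1/n)$ for standard priors, and for every non-atomic prior when the kernel is analytic.
- For the $\mathscr W_1$ penalty, we replace $p_{\rm CB}$ by $\min\{\ell,s/\alpha_e\}$ for every prior, and by $0$ for standard priors.
- In all cases the generator needs only $O(\log n)$ weights.
- We prove matching lower bounds for the WAE estimator, for the uniform prior and for worst-case priors. We also answer the minimax question for non-atomic priors.

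## 2 A Proof of Concept

A small example shows the mechanism. Let the data lie in $[0,1]^2$ and let the prior be uniform on $[0,1]$. Round an observation to two decimals, say $(0.27,0.81)$, and join the digits into the index $I=2781$. Draw $a,b\in[0,1]$ once, uniformly at random, say $a=0.618$ and $b=0.875$. The fractional part of $aI+b$ begins with $0.53$. Encode the observation as
$$0.53\,27\,81 .$$
The generator reads the last four digits and returns the rounded observation. The leading digits of different indices are uniform and pairwise independent. Thus the codes are nearly uniform whenever no index has much mass.

Neither map uses the shape of the data distribution. Moreover, accuracy $\epsilon$ takes only $O(\log(1/\epsilon))$ digits, and a ReLU network can process a digit with a bounded number of weights. Appendix B makes this precise.

## 3 Background

### 3.1 Notations and some Preliminary Concepts

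**Notation.** Let $\mathcal X=[0,1]^d$ and $\mathcal Z=[0,1]^\ell$. The Euclidean norm is $\|\cdot\|$, the uniform law on $[0,1]^k$ is $\mathsf U_k$, and $T_\sharp\mu$ is a push-forward. We write $\lesssim$ or $O$ for bounds up to a constant, and $\precsim$ or $\tilde O$ when a power of $\log n$ is also allowed. Constants may depend on $d$, $\ell$, $\lambda$ and the quantities in the assumptions. For $N\ge1$, put
$$\rho_N=N^{-1/2}\ \ (\ell=1),\qquad \rho_N=N^{-1/2}\log(eN)\ \ (\ell=2),\qquad \rho_N=N^{-1/\ell}\ \ (\ell\ge3).$$

**Definition 1 (Neural networks).** A network is a map $f=A_L\circ\sigma\circ\cdots\circ\sigma\circ A_1$, where the $A_i$ are affine and $\sigma(t)=t\vee0$ acts coordinatewise. Its depth is $\mathcal L(f)=L$. Its size $\mathcal W(f)$ is the number of nonzero weights and biases. The class $\mathcal{RN}(L,W)$ contains the networks of depth at most $L$ and size at most $W$.

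**Definition 2 (Hölder functions).** Let $r=\lceil\alpha\rceil-1$. A map $\mathcal S_1\to\mathcal S_2$ is in $\mathscr H^\alpha(\mathcal S_1,\mathcal S_2,C)$ if its derivatives of order at most $r$ are bounded by $C$, and those of order $r$ are $(\alpha-r)$-Hölder with constant $C$.

**Definition 3 (Dissimilarities).** The distance $\mathscr W_1(P,Q)$ is the supremum of $\int f\,d(P-Q)$ over $1$-Lipschitz $f$. For a positive semidefinite kernel $\mathscr K$ with feature map $\Phi(z)=\mathscr K(z,\cdot)$, let $\mathrm{MMD}(P,Q)=\|\int\Phi\,d(P-Q)\|_{\mathbb H}$, where $\mathbb H$ is its reproducing kernel Hilbert space. The kernel is *characteristic* if MMD is a metric.

### 3.2 Wasserstein Autoencoders

Let $\mu$ be the data distribution on $\mathcal X$ and $\nu$ a known prior on $\mathcal Z$. For a loss $c$ and a fixed $\lambda>0$, the risk of a generator $G$ and an encoder $E$ is
$$V(\mu,\nu,G,E)=\int c(x,G\circ E(x))\,d\mu(x)+\lambda\,\mathrm{diss}(E_\sharp\mu,\nu),\qquad \mathrm{diss}\in\{\mathscr W_1,\mathrm{MMD}^2\}.$$

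Let $\hat\mu_n$ be the empirical measure of i.i.d. observations $X_1,\dots,X_n\sim\mu$. Let $\bar\nu$ be either $\nu$ or the empirical measure of $m\ge n$ independent draws from $\nu$. The empirical objective $\hat V(G,E)$ is $V(\hat\mu_n,\bar\nu,G,E)$, except that in $\mathrm{MMD}^2$ each double average within one sample is taken over pairs of distinct indices.

The class $\mathscr E$ consists of the members of $\mathcal{RN}(L_e,W_e)$ that map $\mathcal X$ into $\mathcal Z$. The class $\mathscr G$ consists of the members of $\mathcal{RN}(L_g,W_g)$ that map $\mathcal Z$ into $\mathcal X$. We call $(L_e,W_e,L_g,W_g)$ the *architecture*. A *$\Delta$-minimizer* is a measurable, possibly randomized, pair $(\hat G,\hat E)\in\mathscr G\times\mathscr E$ such that
$$\hat V(\hat G,\hat E)\le\inf_{\mathscr G\times\mathscr E}\hat V+\Delta .$$
The two choices of $\bar\nu$ give the two estimators of CB.

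## 4 Complexity of the Latent Distribution

We write $d_\mu=\limsup_{\epsilon\downarrow0}\log\mathcal N(\epsilon)/\log(1/\epsilon)$, where $\mathcal N(\epsilon)$ is the $\epsilon$-covering number of $\operatorname{supp}\mu$. Our rates rely mostly on two features of the prior instead.

The first is $e_n(\nu)=\mathbb E\,\mathscr W_1(\hat\nu_n,\nu)$, where $\hat\nu_n$ is the empirical measure of $n$ draws from $\nu$. Lemma 25 gives $e_n(\nu)\lesssim\rho_n$, and the decay is faster for priors of low Wasserstein dimension (Weed and Bach, 2019). The second is the cost of sampling from $\nu$.

**Definition 4 (Simple priors).** For $\kappa\ge0$, the prior $\nu$ is *$\kappa$-simple* if there are $a,A>0$ and $k\in\mathbb N$ with the following properties.

1. Every ball of radius $r$ has $\nu$-mass at most $Ar^a$.
2. For all small $\epsilon$, some network $S:[0,1]^k\to\mathcal Z$ satisfies $\mathcal L(S)\le\log^A(1/\epsilon)$, $\mathcal W(S)\le\epsilon^{-\kappa}\log^A(1/\epsilon)$ and $\mathscr W_1(S_\sharp\mathsf U_k,\nu)\le\epsilon$.

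The usual priors are $0$-simple.

**Lemma 5.** *If the density of $\nu$ is positive on $\mathcal Z$ and real-analytic in a neighbourhood of $\mathcal Z$, then $\nu$ is $0$-simple. This covers the uniform law, and nondegenerate Gaussians and their finite mixtures truncated to $\mathcal Z$.*

## 5 Theoretical Analyses

### 5.1 Assumptions and Error Decomposition

We work under the assumptions of CB.

**A1.** There are $\tilde G\in\mathscr H^{\alpha_g}(\mathcal Z,\mathcal X,C)$ and $\tilde E\in\mathscr H^{\alpha_e}(\mathcal X,\mathcal Z,C)$ with $\tilde E_\sharp\mu=\nu$ and $\tilde G\circ\tilde E(x)=x$ for $\mu$-almost every $x$.

**A2.** On $\mathcal Z^2$, the kernel satisfies $\mathscr K\le B^2$ and is $\tau_k$-Lipschitz in each argument.

**A3.** On $\mathcal X^2$, the loss is $\tau_c$-Lipschitz in each argument, $0\le c\le B_c$, and $c(x,x)=0$.

The conditions $c\ge0$ and $c(x,x)=0$ are implicit in CB. They give $\min V=V(\mu,\nu,\tilde G,\tilde E)=0$, so $V$ is the excess risk.

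Our oracle inequality uses the nonnegativity of both terms of $V$. Define
$$\Delta_{\rm miss}=\inf_{\mathscr G\times\mathscr E}V(\mu,\nu,G,E),\qquad H=(W_e+W_g)(L_e+L_g)\log(W_e+W_g)\log n .$$

**Lemma 6 (Oracle Inequality).** *Under A2 and A3, for $n\ge2$, every $\Delta$-minimizer satisfies*
$$\mathbb EV(\mu,\nu,\hat G,\hat E)\lesssim\Delta+\Delta_{\rm miss}+\begin{cases}\sqrt{H/n}+e_n(\nu),&\mathrm{diss}=\mathscr W_1,\\ H/n,&\mathrm{diss}=\mathrm{MMD}^2.\end{cases}$$
*The same holds when $\mathscr G$ and $\mathscr E$ are replaced by any nonempty subclasses.*

### 5.2 Main Result

The rate depends on one exponent $p$: about $\epsilon^{-p}$ weights suffice to bring the penalty down to $\epsilon$. Several values of $p$ are available, and the smallest gives the best bound.

**Definition 7 (Admissible exponents).** Fix $s>d_\mu$. The following values are *admissible* for both penalties:

- (i) $p=\ell$;
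- (ii) $p=s/\alpha_e$;
- (iii) $p=s/\alpha_g$, if $\alpha_e,\alpha_g\ge1$ and $\operatorname{supp}\nu=\mathcal Z$;
- (iv) $p=\kappa$, if $\nu$ is $\kappa$-simple.

For $\mathrm{MMD}^2$, the following values are also admissible:

- (v) $p=\ell/(\ell+1)$;
- (vi) $p=0$, if $\nu$ has no atoms and $\mathscr K$ is real-analytic in a neighbourhood of $\mathcal Z^2$.

**Theorem 8.** *Suppose that A1–A3 hold and that $p$ is admissible. There are $\beta$ and $n_0$ such that, for $n\ge n_0$, one can choose an architecture with*
$$L_g,W_g\lesssim\log n,\qquad L_e\precsim1,$$
*for which the following bounds hold for every $\Delta\ge0$, every $\Delta$-minimizer and both choices of $\bar\nu$.*

*(a) For $\mathrm{diss}=\mathscr W_1$, with $W_e\precsim n^{p/(2+p)}$,*
$$\mathbb EV(\mu,\nu,\hat G,\hat E)\lesssim\Delta+e_n(\nu)+n^{-\frac1{2+p}}\log^\beta n .$$

*(b) For $\mathrm{diss}=\mathrm{MMD}^2$, with $W_e\precsim n^{p/(1+p)}$,*
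$$\mathbb EV(\mu,\nu,\hat G,\hat E)\lesssim\Delta+n^{-\frac1{1+p}}\log^\beta n .$$

*Multiplying the depths and sizes by powers of $\log n$ changes only $\beta$.*

**Remark 9 (Comparison with CB).** Part (a) gives the rate $\tilde O(n^{-1/\max\{2+p,\ell\}})$. Since $s/\alpha_e\le p_{\rm CB}$, its exponent is never worse than that of (1). By (i), the rate is never slower than $\tilde O(n^{-1/(\ell+2)})$, whereas the exponent in (1) tends to zero for rough models. When (iii) applies, the smoother of the two true maps sets the rate, while in (1) the rougher one does. Part (b) with (v) is strictly faster than (1) in every case.

**Remark 10 (Rates for Lipschitz models).** For $\alpha_e=\alpha_g=1$ and $d_\mu=\ell\ge2$, the rates are as follows. Logarithms are omitted, and $s\downarrow\ell$ in the column for CB.

| Penalty | CB | Theorem 8, any prior | Theorem 8, $0$-simple prior |
|---|---|---|---|
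| $\mathscr W_1$ | $n^{-1/(\ell+2)}$ | $n^{-1/(\ell+2)}$ | $n^{-1/\ell}$ |
| $\mathrm{MMD}^2$ | $n^{-1/(\ell+2)}$ | $n^{-(\ell+1)/(2\ell+1)}$ | $n^{-1}$ |

The last two columns remain valid for all $\alpha_e$, $\alpha_g$ and $d_\mu$. For $\ell\ge3$, the entry $n^{-1/\ell}$ holds without logarithms. By (vi), Gaussian and inverse multiquadric kernels give $\tilde O(1/n)$ for every non-atomic prior.

**Remark 11 (Assumptions used).** Cases (i), (v) and (vi) use only that $\nu$ is the image of $\mu$ under some measurable map. The true generator is used only in case (iii).

We next ask whether another architecture could give a better theorem of the same form.

**Definition 12 (Attainable rates).** A positive sequence $r_n$ is *attainable* on a family $\mathcal P$ of pairs $(\mu,\nu)$ if there are a constant $C_*$ and a sequence of architectures with $L_e\precsim1$ such that, for large $n$ and $\bar\nu=\nu$:

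1. $\mathbb EV(\mu,\nu,\hat G,\hat E)\le C_*(\Delta+r_n)$ for all $(\mu,\nu)\in\mathcal P$, all $\Delta>0$ and all $\Delta$-minimizers;
2. this stays true when each depth and size is increased by at most $\log^3n$.

Let $d\ge\ell$, and let $\mu_0$ be uniform on $[0,1]^\ell\times\{0\}^{d-\ell}$. For $\alpha\ge1$, let $\mathcal P_\alpha$ consist of the pairs $(\mu_0,T_\sharp\mathsf U_\ell)$, where $T$ is a bijection of $\mathcal Z$ with $T,T^{-1}\in\mathscr H^\alpha(\mathcal Z,\mathcal Z,C)$. Here $C$ is a large constant depending on $\alpha$ and $\ell$. These pairs have $d_\mu=\ell$ and satisfy A1 whenever $\alpha_e,\alpha_g\le\alpha$.

**Theorem 13 (Lower bounds).**

*(a) Let $r_n$ be attainable on the single pair $(\mu_0,\mathsf U_\ell)$. Then $r_n\gtrsim n^{-1/(\ell\vee2)}$ for $\mathscr W_1$, and $r_n\gtrsim1/n$ for $\mathrm{MMD}^2$ with a characteristic kernel.*

*(b) If $r_n$ is attainable on $\mathcal P_\alpha$ for $\mathscr W_1$, then $r_n\succsim n^{-1/\max\{2+\ell/\alpha,\ \ell\}}$.*

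*(c) If $r_n$ is attainable on $\mathcal P_1$ for $\mathrm{MMD}^2$ with $\mathscr K(z,z')=e^{-\|z-z'\|}$, then $r_n\succsim n^{-(\ell+1)/(2\ell+1)}$.*

**Remark 14 (Sharpness).** In cases (i), (ii) and (v), the constants of Theorem 8 are uniform over $\mathcal P_\alpha$. The corresponding rates are therefore attainable there, as are those of (iv) on $(\mu_0,\mathsf U_\ell)$. Hence all four exponents in the last two columns of the table are optimal.

If $\alpha_e,\alpha_g\ge1$ and the prior has full support, then $d_\mu=\ell$. Cases (ii) and (iii), together with Theorem 13(b), then identify the worst-case $\mathscr W_1$ exponent as $1/\max\{2+\ell/(\alpha_e\vee\alpha_g),\ell\}$. In particular, for $\alpha_e=\alpha_g\ge1$, the $\mathscr W_1$ exponent in (1) cannot be improved uniformly over priors.

### 5.3 Related work on Autoencoders and GANs

Chakrabarty, Basu and Das (2023) bound latent and reconstruction errors for a constrained form of the WAE, under assumptions on densities. Liu et al. (2023) obtain squared reconstruction error $\tilde O(n^{-2/(2+d_\mu)})$ for chart autoencoders on noisy manifold data, with no prior to match. For GANs, rates in the intrinsic dimension are due to Huang et al. (2022) and Chakraborty and Bartlett (2025), and minimax rates to Stéphanovitch, Aamari and Levrard (2024). The GAN results concern the distance from $\hat G_\sharp\nu$ to $\mu$, which is a different criterion from $V$.

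Several of our tools come from earlier work. Chu, Zhmoginov and Sandler (2017) observed that cycle-consistent models hide their input in small perturbations of the output. Rubenstein, Schölkopf and Tolstikhin (2018) observed space-filling behaviour in deterministic WAE encoders. Bit extraction is due to Bartlett, Maiorov and Meir (1998), and Vardi, Yehudai and Shamir (2022) use it to pack a vector into one number. Sawtooth networks (Telgarsky, 2016) were used to transform distributions by Bailey and Telgarsky (2018).

Our hashing lemma is a network version of the leftover hash lemma (Carter and Wegman, 1979; Impagliazzo, Levin and Luby, 1989). We also use stratification along a Hilbert curve (He and Owen, 2016), Carathéodory's theorem as in kernel quadrature (Hayakawa, Oberhauser and Lyons, 2022), and offset symmetrization (Liang, Rakhlin and Sridharan, 2015).

### 5.4 Proof Overview

The upper bound has three steps. First, any encoder can be perturbed so that the trailing digits of its output store its input. A fixed generator of size $O(\log n)$ then reconstructs with error $O(1/n)$. Second, an encoder with about $\epsilon^{-p}$ weights matches the prior to accuracy $\epsilon$. Third, Lemma 6 bounds the risk by roughly $\epsilon+\sqrt{\epsilon^{-p}/n}+e_n(\nu)$ or $\epsilon+\epsilon^{-p}/n$, and we optimize over $\epsilon$.

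The lower bounds come from three obstructions. A latent distortion of size $t$, with the right sign, raises the empirical $\mathscr W_1$ penalty by only $O(t^2n^{1/\ell})$. An encoder with $W$ weights can fit the sample while misplacing a mass of order $\sqrt{W/n}$. Finally, small encoders are too few to match every prior.

### 5.5 Implications of the Theoretical Results

**Encoding and Decoding Guarantees.** Both terms of $V$ are nonnegative, so each obeys the bounds of Theorem 8. For example, take the squared loss, the $\mathrm{MMD}^2$ penalty, a $0$-simple prior and $\Delta\le1/n$. Then
$$\mathbb E\,\mathrm{MMD}^2(\hat E_\sharp\mu,\nu)+\mathbb E\|\hat G\circ\hat E-\mathrm{id}\|_{L_2(\mu)}^2=\tilde O(1/n).$$

**Minimax Risk.** Theorem 13 concerns the WAE estimator. No positive lower bound holds for all procedures.

**Theorem 15.** *Assume A2 and A3, and let $\nu$ be non-atomic. Let $\mathcal M$ be the set of all $\mu$ satisfying A1 with given $\alpha_e,\alpha_g,C$. For each $\epsilon>0$ and either penalty, there are a network $G$ and a random network $E$, built without data, such that*
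$$\sup_{\mu\in\mathcal M}\mathbb EV(\mu,\nu,G,E)\le\epsilon .$$
*Thus the minimax excess risk over randomized procedures is zero for every $n$.*

**Data Generation.** The generator in Theorem 15 is the same for all $\mu\in\mathcal M$. As $\epsilon\to0$, the laws $G_\sharp\nu$ can therefore converge to at most one of these distributions. A small excess risk alone does not imply good generation. An additional condition is needed, such as the equicontinuity of the generators that CB assume for this purpose.

## 6 Discussions and Conclusion

We determined the excess risk exponents of WAEs over ReLU networks, for standard and for worst-case priors. They depend on the prior and the penalty, and not on the dimension of the data.

Some questions remain. We have not found the optimal exponent for every combination of kernel and smoothness. The lower bounds apply to guarantees of the form in Definition 12, so a particular training algorithm may do better, and we do not analyze the optimization error. Our generators are not uniformly Lipschitz. Lemma 6 still applies under a Lipschitz constraint, but the misspecification error of such classes needs a separate study.

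# Appendix

## A Additional Notations

Let $\Pi(t)=\sigma(t)-\sigma(t-1)$ denote clipping to $[0,1]$, applied coordinatewise. Let $\{t\}=t-\lfloor t\rfloor$ and $\Lambda(t)=2\operatorname{dist}(t,\mathbb Z)$. Our network classes are separable in the uniform norm. Hence the suprema below are measurable, and $\Delta$-minimizers exist for $\Delta>0$.

We use three standard facts about networks.

- A value passes through a layer as $\sigma(t)-\sigma(-t)$. Thus a composition of any number of networks has depth equal to the sum of the depths, and size at most four times the sum of the sizes. If the intermediate outputs are nonnegative, the sizes simply add.
- Boundedly many networks with bounded output dimension can be run in parallel. The resulting size is at most a constant times the sum of their sizes and depths.
- A cube-valued function of one variable that is affine between $N$ breakpoints, with arbitrary values at the breakpoints, is a pointwise limit of cube-valued networks of depth $2$ and size $O(N)$. To see this, interpolate linearly on short intervals on each side of each breakpoint.

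By A2, $|\mathscr K|\le B^2$ and $\|\Phi(z)-\Phi(z')\|_{\mathbb H}^2\le2\tau_k\|z-z'\|$. Using an optimal coupling, and expanding the squares in terms of $\mathscr K$ for the second inequality, we get
$$\mathrm{MMD}^2(P,Q)\le2\tau_k\mathscr W_1(P,Q),\qquad|\mathrm{MMD}^2(P,\nu)-\mathrm{MMD}^2(Q,\nu)|\le4\tau_k\mathscr W_1(P,Q).\tag{2}$$
Removing the diagonal from a double average over $n$ points changes it by at most $2B^2/n$. So, for $\mathrm{MMD}^2$,
$$|\hat V(G,E)-V(\hat\mu_n,\bar\nu,G,E)|\le4\lambda B^2/n.\tag{3}$$

## B Proof of the Main Result (Theorem 8)

### B.1 Misspecification Error

Throughout, $R\ge2$ is a power of two. The first lemma reduces the WAE problem to matching the prior.

**Lemma 16 (Storing the input).** *There is a network $G_R:\mathcal Z\to\mathcal X$ of depth and size $O(\log R)$ with the following property. For every network $E_0:\mathcal X\to\mathcal Z$, there is a random network $E:\mathcal X\to\mathcal Z$ of depth $\mathcal L(E_0)+O(\log R)$ and size $O(\mathcal W(E_0)+\mathcal L(E_0)+\log R)$ such that, for all $\mu$ and $\nu$,*
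$$\mathbb E\,\big|V(\mu,\nu,G_R,E)-\lambda\,\mathrm{diss}(E_{0\sharp}\mu,\nu)\big|\lesssim1/R .$$

The second lemma extracts uniform randomness from the input. Let $\chi_\nu(r)$ be the largest $\nu$-mass of a closed ball of radius $r$.

**Lemma 17 (Hashing).** *Let $S:[0,1]^k\to\mathcal Z$ be a network. There is a random network $E_0:\mathcal X\to\mathcal Z$, not depending on $\mu$, of depth $\mathcal L(S)+O(\log R)$ and size $O(\mathcal W(S)+\log R)$, such that under A1*
$$\mathbb E\,\mathscr W_1(E_{0\sharp}\mu,S_\sharp\mathsf U_k)\lesssim\rho_N+1/R,\qquad N=1/\chi_\nu\big(C'R^{-(\alpha_e\wedge1)}\big).$$
*Here $C'$ depends only on $C$, $d$ and $\ell$.*

**Lemma 18 (Matching the prior).** *Under A1 and A2, let $p$ be admissible. There is $\beta_0$ such that, for all small $\epsilon$, some network $E_0:\mathcal X\to\mathcal Z$ satisfies*
$$\mathcal L(E_0)\le\log^{\beta_0}(1/\epsilon),\qquad\mathcal W(E_0)\le\epsilon^{-p}\log^{\beta_0}(1/\epsilon),\qquad\mathrm{diss}(E_{0\sharp}\mu,\nu)\lesssim\epsilon .$$

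### B.2 Bounding the Generalization Gap

**Lemma 19.** *Let $\mathcal F\subseteq\mathcal{RN}(L,W)$ be a class of maps between two fixed unit cubes, with $W\ge2$. For any $n\ge2$ points and $\epsilon\in(0,1)$, the class has an $\epsilon$-cover in the maximum norm on these points, consisting of members of $\mathcal F$, with log-cardinality $O(WL\log W\log(n/\epsilon))$.*

**Lemma 20.** *Let $\mathscr F=\{c(\cdot,G\circ E(\cdot)):G\in\mathscr G,E\in\mathscr E\}$, and define*
$$\xi_1=\sup_{f\in\mathscr F}\Big(\int f\,d\mu-3\int f\,d\hat\mu_n\Big),\qquad \xi_2=\sup_{E\in\mathscr E}\big(\mathscr W_1(E_\sharp\mu,\nu)-\mathscr W_1(E_\sharp\hat\mu_n,\nu)\big),$$
$$\xi_3=\sup_{E\in\mathscr E}\mathrm{MMD}^2(E_\sharp\hat\mu_n,E_\sharp\mu).$$
*Under A2 and A3, $\mathbb E\xi_1\lesssim H/n$, $\mathbb E\xi_2\lesssim\sqrt{H/n}$ and $\mathbb E\xi_3\lesssim H/n$.*

### B.3 Proof of Theorem 8

Take $\epsilon=n^{-1/(2+p)}$ in part (a) and $\epsilon=n^{-1/(1+p)}$ in part (b). Let $E_0$ be given by Lemma 18, and apply Lemma 16 with $n\le R<2n$. Some realization of $E$ has $V(\mu,\nu,G_R,E)\lesssim\epsilon$.

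Choose the architecture from the depth and size bounds of these two lemmas. Then
$$L_g,W_g\lesssim\log n,\qquad L_e\precsim1,\qquad W_e\precsim\epsilon^{-p},\qquad\Delta_{\rm miss}\lesssim\epsilon,\qquad H\precsim\epsilon^{-p}.$$
In part (a), $\sqrt{\epsilon^{-p}/n}=\epsilon$. In part (b), $\epsilon^{-p}/n=\epsilon$. Lemma 6 gives both bounds.

Enlarging the architecture by polylogarithmic factors does not increase $\Delta_{\rm miss}$, and it preserves $H\precsim\epsilon^{-p}$. ∎

## C Detailed Proofs

### C.1 Proofs from Section 4

**Proof of Lemma 5.** The density is bounded, which gives the bound on balls. Let $f_j$ be the density of the first $j$ coordinates, with $f_0=1$. The Knothe–Rosenblatt map $F$, with coordinates
$$F_j(z)=\frac{\int_0^{z_j}f_j(z_1,\dots,z_{j-1},t)\,dt}{f_{j-1}(z_1,\dots,z_{j-1})},$$
is a bijection of $\mathcal Z$ with $F_\sharp\nu=\mathsf U_\ell$. It is analytic near $\mathcal Z$, and its Jacobian is triangular with positive diagonal.

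A local diffeomorphism that is injective on a compact set is injective near that set. Hence $F^{-1}$ is analytic near $\mathcal Z$. Approximate $F^{-1}$ uniformly by Lemma 27 and clip the output to obtain $S$. ∎

### C.2 Proofs from Section 5.1

**Proof of Lemma 6.** Fix any $(G,E)\in\mathscr G\times\mathscr E$. Since $V$ is bounded, we may assume $H\le n$.

*Case $\mathscr W_1$.* The empirical measure of $m\ge n$ points is the average of the empirical measures of their $n$-subsets. By convexity, $\mathbb E\mathscr W_1(\bar\nu,\nu)\le e_n(\nu)$.

Couple each $E(X_i)$ optimally with a draw from $\nu$, independently over $i$. This gives $\mathbb E\mathscr W_1(E_\sharp\hat\mu_n,\nu)\le\mathscr W_1(E_\sharp\mu,\nu)+e_n(\nu)$, and therefore
$$\mathbb E\hat V(G,E)\le V(\mu,\nu,G,E)+2\lambda e_n(\nu).\tag{4}$$
By the definitions of $\xi_1$ and $\xi_2$,
$$V(\mu,\nu,\hat G,\hat E)\le3\hat V(\hat G,\hat E)+\xi_1+\lambda\xi_2+\lambda\mathscr W_1(\bar\nu,\nu).$$
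Now use $\hat V(\hat G,\hat E)\le\hat V(G,E)+\Delta$, inequality (4) and Lemma 20, and take the infimum over $(G,E)$.

*Case $\mathrm{MMD}^2$.* Put $\zeta=3\lambda\big(\xi_3+\mathrm{MMD}^2(\bar\nu,\nu)\big)$. Lemmas 20 and 25 give $\mathbb E\zeta\lesssim H/n$. The triangle inequality and $(x+y+z)^2\le3(x^2+y^2+z^2)$ give
$$V(\mu,\nu,\hat G,\hat E)\le3V(\hat\mu_n,\bar\nu,\hat G,\hat E)+\xi_1+\zeta,\qquad\mathbb EV(\hat\mu_n,\bar\nu,G,E)\le3V(\mu,\nu,G,E)+\mathbb E\zeta .$$
By (3), $V(\hat\mu_n,\bar\nu,\hat G,\hat E)\le V(\hat\mu_n,\bar\nu,G,E)+\Delta+8\lambda B^2/n$. Combine these three inequalities and take the infimum over $(G,E)$.

Passing to subclasses does not increase the $\xi_i$, so the same proof covers them. ∎

### C.3 Proofs from Section B.1

The first two proofs use a randomly shifted grid. Let $u$ be uniform on $[0,1)$. For $y\in[0,1]$ and $x\in\mathcal X$, put
$$\iota(y)=\lfloor(R-1)y+u\rfloor\in\{0,\dots,R-1\},\qquad I(x)=\sum_{i=1}^dR^{i-1}\iota(x_i)\in\{0,\dots,R^d-1\}.$$
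Then $|\iota(y)-(R-1)y|\le1$, and each level set of $I$ lies in a cube of side $1/(R-1)$.

All floors are implemented by Lemma 24 with $\eta=R^{-d}$, at depth and size $O(\log R)$. For fixed $y$, the fractional part of $(R-1)y+u$ is uniform. So the network computes $\iota(y)$ correctly except with probability at most $\eta\le1/R$.

**Proof of Lemma 16.** Let $y$ be the first coordinate of $E_0(x)$. Define $E(x)$ by replacing this coordinate with
$$\Pi\Big(\frac{R^d\iota(y)+I(x)}{R^{d+1}}\Big).$$
For $z\in\mathcal Z$, put $t=R^{d+1}z_1$ and
$$G_R(z)_i=\Pi\Big(\frac{\lfloor t/R^{i-1}\rfloor-R\lfloor t/R^i\rfloor}{R-1}\Big),\qquad i=1,\dots,d.$$
With the network floors, these maps have the stated depths and sizes. If $t<R^{d+1}$ is an integer, every argument of a floor in $G_R$ has fractional part at most $1-R^{-d}$. The floors are then exact, and the numerator is the $i$-th lowest base-$R$ digit of $t$.

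Fix $x$. With probability at least $1-(d+1)/R$, both $\iota(y)$ and $I(x)$ are computed correctly. On this event $E(x)_1\in[\iota(y)/R,(\iota(y)+1)/R)$, so $\|E(x)-E_0(x)\|\le2/R$. Also $G_R(E(x))_i=\iota(x_i)/(R-1)$, which is within $1/(R-1)$ of $x_i$. Off this event, all outputs still lie in the unit cubes. Thus
$$\mathbb E\big[\|E(x)-E_0(x)\|+\|G_R(E(x))-x\|\big]\lesssim1/R\qquad\text{for every }x .$$
Integrate against $\mu$, and use A3 and (2). ∎

**Proof of Lemma 17.** Let $\mathbf a,\mathbf b\sim\mathsf U_k$ be independent of each other and of $u$. For integers $i$, put $U_i=\Lambda(i\mathbf a+\mathbf b)$, coordinatewise.

Modulo $1$, the vector $i\mathbf a+\mathbf b$ is uniform and independent of $\mathbf a$. For $i'\ne i$, the increment $(i'-i)\mathbf a$ is uniform modulo $1$ and is a function of $\mathbf a$. Hence the $U_i$ are pairwise independent, each with law $\mathsf U_k$.

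Define $E_0(x)=S\big(\Pi\Lambda(I(x)\mathbf a+\mathbf b)\big)$, using the networks of Lemma 24 for $I$ and for $\Lambda$ on $[0,R^d]$. For each $x$, this equals $S(U_{I(x)})$ except with probability at most $d/R$. Therefore $E_{0\sharp}\mu$ is within $O(1/R)$, in expected $\mathscr W_1$ distance, of
$$P=\sum_iw_i\,\delta_{S(U_i)},\qquad w_i=\mu(I=i).$$
The map $\tilde E$ sends each level set of $I$ into a ball of radius $C'R^{-(\alpha_e\wedge1)}$. Since $\tilde E_\sharp\mu=\nu$, this gives $w_i\le1/N$. Apply Lemma 25 conditionally on $u$. ∎

**Proof of Lemma 18.** By (2), it suffices to treat $\mathscr W_1$ in cases (i)–(iv).

*Cases (i) and (v).* For $x\ne x'$, the set $\{\theta:\theta^\top x=\theta^\top x'\}$ is Lebesgue-null. By Fubini's theorem, some $\theta\ne0$ satisfies
$$\mu\otimes\mu\{(x,x'):x\ne x',\ \theta^\top x=\theta^\top x'\}=0 .$$
The restriction of $\mu$ to any hyperplane $\{\theta^\top x=t\}$ is then a multiple, possibly zero, of a point mass.

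Cut $\mathcal X$ at the quantiles of $\theta^\top X_1$ of levels $j/N$, $1\le j<N$. This produces fewer than $N$ hyperplanes, and at most $N$ open slabs with masses $w_j\le1/N$. Send each hyperplane carrying an atom $x$ to the point $\tilde E(x)$. The part of $\nu$ left to match is the image $\nu^\circ$ under $\tilde E$ of the restriction of $\mu$ to the slabs. Its mass is $\sum_jw_j$.

Let $\Gamma:[0,1]\to\mathcal Z$ be a surjective $(1/\ell)$-Hölder curve, such as Hilbert's. Lift $\nu^\circ$ to $[0,1]$ by the Borel map $z\mapsto\min\Gamma^{-1}(z)$. Cut the lifted measure into consecutive pieces of masses $w_j$, splitting atoms where needed, and map the pieces back by $\Gamma$. We obtain $\nu^\circ=\sum_jw_j\nu_j$, where $\nu_j$ is a probability measure on a set of diameter $D_j$.

The pieces occupy intervals with disjoint interiors, so $\sum_jD_j^\ell\lesssim1$. Hölder's inequality gives $\sum_jD_j\lesssim N^{1-1/\ell}$.

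Draw $Z_j\sim\nu_j$ independently and send slab $j$ to $Z_j$. Null pieces receive arbitrary values. The resulting map $F$ satisfies $F_\sharp\mu-\nu=\sum_jw_j(\delta_{Z_j}-\nu_j)$. With $Z_j'$ an independent copy of $Z_j$,
$$\mathscr W_1(F_\sharp\mu,\nu)\le\sum_jw_jD_j\lesssim N^{-1/\ell},$$
$$\mathbb E\,\mathrm{MMD}^2(F_\sharp\mu,\nu)=\frac12\sum_jw_j^2\,\mathbb E\|\Phi(Z_j)-\Phi(Z_j')\|_{\mathbb H}^2\le\tau_k\sum_jw_j^2D_j\lesssim N^{-1-1/\ell}.$$
Fix a realization satisfying these bounds. The map $F$ is a step function of $\theta^\top x$, so it is a pointwise limit of networks of depth $2$ and size $O(N)$. By dominated convergence and (2), one of these networks satisfies the same bounds up to a constant. Take $N\asymp\epsilon^{-\ell}$ in case (i) and $N\asymp\epsilon^{-\ell/(\ell+1)}$ in case (v).

*Case (ii).* Approximate $\tilde E$ on $\operatorname{supp}\mu$ by Lemma 26, and clip the output.

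*Case (iii).* We invert an approximation of $\tilde G$ by a search that halves the error in each round.

By A1, $\tilde E\circ\tilde G=\mathrm{id}$ holds $\nu$-almost everywhere, and hence on all of $\mathcal Z$ by continuity. Both maps are Lipschitz, so for some $b\ge1$,
$$b^{-1}\|z-z'\|_\infty\le\|\tilde G(z)-\tilde G(z')\|_1\le b\|z-z'\|_\infty\qquad(z,z'\in\mathcal Z).$$
Since $\operatorname{supp}\mu=\tilde G(\mathcal Z)$, we have $s>d_\mu=\ell$. Lemma 26 gives a network $\bar G$ with $\|\bar G-\tilde G\|_1\le\epsilon$ at every point of $\mathcal Z$. Its depth is $O(\log(1/\epsilon))$ and its size is $O(\epsilon^{-s/\alpha_g}\log(1/\epsilon))$.

Fix a $1/(8b^2)$-net $v_1,\dots,v_J$ of $[-1,1]^\ell$ in the maximum norm. Let $x=\tilde G(z)$, and suppose that $y\in\mathcal Z$ satisfies $\|y-z\|_\infty\le r$, where $r\ge8b\epsilon$. Compute
$$y_j=\Pi(y+rv_j),\qquad t_j=\Pi\Big(3-\frac{8b}{r}\|\bar G(y_j)-x\|_1\Big),\qquad\pi_j=\Pi\Big(\sum_{i\le j}t_i\Big)-\Pi\Big(\sum_{i<j}t_i\Big).$$
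For some $j$ we have $\|y_j-z\|_\infty\le r/(8b^2)$. Then $\|\bar G(y_j)-x\|_1\le2r/(8b)$ and $t_j=1$. Hence $(\pi_j)$ is a probability vector.

If $\pi_j>0$, then $t_j>0$, and so $\|y_j-z\|_\infty\le b\,(3r/(8b)+\epsilon)\le r/2$. The set $\{y':\|\Pi y'-z\|_\infty\le r/2\}$ is a product of intervals and is therefore convex. It follows that $\Pi(y+r\sum_j\pi_jv_j)$ is within $r/2$ of $z$.

For fixed $r$, this update is a network in $(x,y)$ that uses $J=O(1)$ copies of $\bar G$. Start from $y=0$ and $r=1$. After $O(\log(1/\epsilon))$ rounds, the output is within $8b\epsilon$ of $z=\tilde E(x)$. The total depth is $O(\log^2(1/\epsilon))$ and the total size is $O(\epsilon^{-s/\alpha_g}\log^2(1/\epsilon))$.

*Case (iv).* Apply Lemma 17 to the network $S$ of Definition 4. Since $\chi_\nu(r)\le Ar^a$, we can make $\rho_N+1/R\le\epsilon$ with $\log R\lesssim\log(1/\epsilon)$. Some realization of $E_0$ then has the required accuracy.

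*Case (vi).* By Lemma 27, $\mathscr K$ is uniformly within $\epsilon$ of a polynomial of degree $r=O(\log(1/\epsilon))$ in each variable. By Carathéodory's theorem, some probability measure $P=\sum_{j\le N}w_j\delta_{z_j}$ on $\mathcal Z$, with $N\le(r+1)^\ell+1$, agrees with $\nu$ on all monomials of degree at most $r$ in each variable. Therefore
$$\mathrm{MMD}^2(P,\nu)=\iint\mathscr K\,d(P-\nu)\,d(P-\nu)\le4\epsilon .$$
Since $\nu$ has no atoms, neither has $\mu$. With $\theta$ as in case (i), the law of $\theta^\top X_1$ is then non-atomic. Cut $\mathcal X$ into slabs of masses exactly $w_j$, send slab $j$ to $z_j$, and pass to a network as before. ∎

### C.4 Proofs from Section B.2

**Proof of Lemma 19.** Delete the hidden units whose incoming weights and bias all vanish. At most $W$ hidden units and $W$ edges remain, so there are $e^{O(W\log W)}$ possible graphs.

For each graph, Lemma 28(a) shows that every output coordinate ranges over a class of pseudo-dimension $O(WL\log W)$. Apply Lemma 28(b) at scale $\epsilon/2$ to each coordinate, and take the union over graphs. Finally, replace each centre by a member of $\mathcal F$ in its ball, discarding empty balls. ∎

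**Proof of Lemma 20.** Let $X_i'$ be an independent copy of the sample, with empirical measure $\hat\mu_n'$. Let $\varsigma_i$ be independent random signs. Condition on the $2n$ points. Lemma 19 gives $(1/n)$-covers of $\mathscr E$ and of $\mathscr G\circ\mathscr E$ on these points, of log-cardinality $O(H)$. By A3, the second gives an $O(1/n)$-cover of $\mathscr F$.

*Bound on $\xi_1$.* Write $f_i=f(X_i)$ and $f_i'=f(X_i')$. Jensen's inequality, followed by random swaps of $X_i$ and $X_i'$, gives
$$n\,\mathbb E\xi_1\le\mathbb E\sup_fT_f,\qquad T_f=\sum_i\big[2\varsigma_i(f_i'-f_i)-(f_i'+f_i)\big].$$
We have $(f_i'-f_i)^2\le B_c(f_i'+f_i)$. For $t=1/(2B_c)$, it follows that
$$\mathbb E_\varsigma e^{tT_f}\le\exp\Big(\sum_i(2t^2B_c-t)(f_i'+f_i)\Big)=1 .$$
The expected maximum of $T_f$ over the cover is therefore $O(H)$. Passing from the cover to $\mathscr F$ adds $O(1)$.

*Bound on $\xi_2$.* Convexity gives $\mathscr W_1(E_\sharp\mu,\nu)\le\mathbb E\mathscr W_1(E_\sharp\hat\mu_n',\nu)$ for each fixed $E$. Thus $\mathbb E\xi_2\le\mathbb E\sup_ET_E(\varsigma)$, where $T_E(\varsigma)$ is the value of
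$$\mathscr W_1(E_\sharp\hat\mu_n',\nu)-\mathscr W_1(E_\sharp\hat\mu_n,\nu)$$
after swapping the pairs with $\varsigma_i=-1$.

The function $T_E$ is odd in $\varsigma$, so its mean is zero. Flipping one sign changes it by at most $2\sqrt\ell/n$. By the bounded differences inequality, it is sub-Gaussian with variance proxy $\ell/n$. Its expected maximum over the cover is $O(\sqrt{H/n})$, and passing to $\mathscr E$ adds $O(1/n)$.

*Bound on $\xi_3$.* Symmetrization gives $\mathbb E\xi_3\le4\,\mathbb E\sup_EY_E^2$, where $Y_E=\|n^{-1}\sum_i\varsigma_i\Phi(E(X_i))\|_{\mathbb H}$. We have $\mathbb E_\varsigma Y_E\le B/\sqrt n$, and flipping one sign changes $Y_E$ by at most $2B/n$. Hence
$$\mathbb P_\varsigma\big(Y_E>B/\sqrt n+t\big)\le e^{-nt^2/(2B^2)} .$$
A union bound and integration give $\mathbb E_\varsigma\max Y_E^2\lesssim H/n$ over the cover. Since $\Phi$ is $\frac12$-Hölder, replacing $E$ by its representative in the cover changes $Y_E$ by $O(n^{-1/2})$. ∎

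### C.5 Proofs from Section 5.2

Every pair in the class has risk at least $\Delta_{\rm miss}$. Letting $\Delta\downarrow0$ in Definition 12 therefore gives
$$\Delta_{\rm miss}\le C_*r_n\qquad\text{on }\mathcal P.\tag{5}$$
Below we construct pairs that are within $\Delta$ of the empirical infimum on some event. Off that event, we replace them by an arbitrary $\Delta$-minimizer, whose risk is nonnegative.

**Lemma 21 (Undetected distortions).** *If $\ell\ge3$ and $r_n$ is attainable on $(\mu_0,\mathsf U_\ell)$ for $\mathscr W_1$, then $r_n\gtrsim n^{-1/\ell}$.*

**Proof.** Put $\nu=\mathsf U_\ell$ and $h=n^{-1/\ell}$. Suppose that $r_n=o(h)$ along a subsequence, and restrict to it. Fix $\delta\in(0,1/2)$ and let $t=\delta h$. Define
$$T_\pm(z)=z\pm t\min\{z_1,1-z_1\}\,\mathbf e_1 ,$$
where $\mathbf e_1$ is the first basis vector. These are bijections of $\mathcal Z$. They and their inverses are networks whose depth and size are at most a constant $j_0$.

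*Choice of a starting pair.* For $0\le j\le J=\lfloor j_0^{-1}\log^3n\rfloor$, let architecture $j$ be obtained by adding $jj_0$ to every depth and size. Let $v_j$ be its empirical infimum. Then $v_0\ge\dots\ge v_J\ge0$, and $\mathbb Ev_0\lesssim h$ by (4) and (5). So some $j<J$ has $\mathbb E(v_j-v_{j+1})\lesssim h/J$.

Let $(\hat G,\hat E)$ be an $(h/J)$-minimizer for architecture $j$. Its expected risk is $o(h)$ by attainability. By Markov's inequality, with probability $1-o(1)$,
$$V(\mu_0,\nu,\hat G,\hat E)\le\delta^2h,\qquad\hat V(\hat G,\hat E)\le v_{j+1}+\delta^2h.\tag{6}$$
The two pairs $(\hat G\circ T_\pm^{-1},T_\pm\circ\hat E)$ belong to architecture $j+1$. They have the same reconstruction map as $(\hat G,\hat E)$.

*Empirical cost of the distortion.* Let $D(z)$ be the distance from $z$ to the nearest code $\hat E(X_i)$. Since $\nu(D\le r)\le n(2r)^\ell$,
$$\int\frac{d\nu}{D}\le\frac1h+\int_{1/h}^\infty n(2/u)^\ell\,du\lesssim\frac1h .$$
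By the parallelogram law,
$$\tfrac12\big(\|T_+y-z\|+\|T_-y-z\|\big)\le\sqrt{\|y-z\|^2+t^2}\le\|y-z\|+\frac{t^2}{2\|y-z\|}.$$
Integrate this against an optimal coupling of $\hat E_\sharp\hat\mu_n$ and $\nu$, under which $\|y-z\|\ge D(z)$. For at least one sign, the empirical objective rises by at most $O(t^2/h)=O(\delta^2h)$. On the event (6), that pair is within $C_1\delta^2h$ of $v_{j+1}$, where $C_1$ does not depend on $\delta$.

*Population cost of the distortion.* The function $z\mapsto(T_\pm z)_1$ is $2$-Lipschitz and has $\nu$-mean $1/2\pm t/4$. On the event (6), its mean under $\hat E_\sharp\mu_0$ therefore differs from $1/2$ by at least $t/4-2\delta^2h/\lambda$. Testing $\mathscr W_1$ with the first coordinate shows that both distorted pairs have risk at least $\lambda\delta h/4-2\delta^2h$.

Apply attainability to architecture $j+1$, divide by $h$ and let $n\to\infty$. This gives $\lambda\delta/4-2\delta^2\le C_*C_1\delta^2$, which is false for small $\delta$. ∎

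In the next two lemmas, $W=W_e+\lfloor\log^3n\rfloor$.

**Lemma 22 (Overfitting).** *Let $r_n$ be attainable on $(\mu_0,\mathsf U_\ell)$. Then $r_n\gtrsim\sqrt{(W\wedge n)/n}$ for $\mathscr W_1$, and $r_n\gtrsim(W\wedge n)/n$ for $\mathrm{MMD}^2$ with a characteristic kernel.*

**Proof.** Put $\nu=\mathsf U_\ell$, and increase every depth and size by $\lfloor\log^3n\rfloor$. Let $M=\lfloor c_0(W\wedge n)\rfloor$ for a small constant $c_0$. Split the range of $x_1$ into $M$ equal strips, with sample counts $N_j$. Let $A$ be the union of the strips with $N_j>n/M$, and put
$$\hat\pi=\hat\mu_n(A),\qquad D=\hat\pi-\mu_0(A)=\frac1{2n}\sum_j|N_j-n/M| .$$

Each $N_j$ has variance $v\ge n/(2M)\ge1/2$, and fourth central moment at most $3v^2+v\le5v^2$. Hölder's inequality gives $\mathbb E|N_j-n/M|\ge\sqrt{v/5}$, so $\mathbb ED\gtrsim\sqrt{M/n}$. Changing one observation changes $D$ by at most $1/n$, so $\operatorname{Var}D\le1/n$. Since $M\to\infty$, we have $D\gtrsim\sqrt{M/n}$ with probability $1-o(1)$.

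Define
$$F(x)=\begin{cases}\big(\hat\pi\{Mx_1\},\,x_2,\dots,x_\ell\big),&x\in A,\\ \big(\hat\pi+(1-\hat\pi)\{Mx_1\},\,x_2,\dots,x_\ell\big),&x\notin A.\end{cases}$$
Let $P_-$ and $P_+$ be uniform on $[0,\hat\pi]\times[0,1]^{\ell-1}$ and $[\hat\pi,1]\times[0,1]^{\ell-1}$, respectively. Either set may be a face of the cube. Then
$$\nu=\hat\pi P_-+(1-\hat\pi)P_+,\qquad F_\sharp\mu_0-\nu=D\,(P_+-P_-).$$

The first-coordinate means of $P_+$ and $P_-$ differ by $1/2$, so $\mathscr W_1(F_\sharp\mu_0,\nu)\ge D/2$. For a characteristic kernel, $\mathrm{MMD}(P_+,P_-)$ is a positive continuous function of $\hat\pi\in[0,1]$. Thus $\mathrm{MMD}^2(F_\sharp\mu_0,\nu)\gtrsim D^2$.

Now condition on the strip containing each observation. This fixes $F$. The points $F(X_i)$ are then independent, and the average of their laws is $\nu$. Lemma 25 gives $\mathbb E\,\mathrm{diss}(F_\sharp\hat\mu_n,\nu)\lesssim\varepsilon_n$, where $\varepsilon_n=\rho_n$ for $\mathscr W_1$ and $\varepsilon_n=1/n$ for $\mathrm{MMD}^2$.

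Choose a network $E_0$ of depth $2$ and size $O(M)$ within $1/n$ of $F$ in $L_1(\mu_0+\hat\mu_n)$. Apply Lemma 16 with $R\asymp n$, for both measures $\mu_0$ and $\hat\mu_n$. For small $c_0$ and large $n$, the pair $(G_R,E)$ belongs to the enlarged architecture.

By (3), the empirical infimum is at least $-O(1/n)$. Markov's inequality shows that the following hold together with probability at least $1/2$:

- the pair is within $O(\varepsilon_n)$ of the empirical infimum;
- its risk is at least $\lambda\,\mathrm{diss}(F_\sharp\mu_0,\nu)-O(1/n)$;
- $D\gtrsim\sqrt{M/n}$.

Attainability gives $\sqrt{M/n}\lesssim\rho_n+r_n$ for $\mathscr W_1$, and $M/n\lesssim1/n+r_n$ for $\mathrm{MMD}^2$. Since $M\gtrsim\log^3n$, the term $1/n$ can be absorbed, and so can $\rho_n$ when $\ell\le2$. When $\ell\ge3$, Lemma 21 gives $\rho_n\lesssim r_n$. ∎

**Lemma 23 (Underfitting).** *Let $L_e\precsim1$ and $W\le n$. Then $\sup_{\mathcal P_\alpha}\Delta_{\rm miss}\succsim W^{-\alpha/\ell}$ for $\mathscr W_1$. For $\mathrm{MMD}^2$ with the kernel $e^{-\|z-z'\|}$, we have $\sup_{\mathcal P_1}\Delta_{\rm miss}\succsim W^{-1-1/\ell}$.*

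**Proof.** *A family of priors.* Fix a nonzero smooth $\psi\ge0$ supported in $(1/4,3/4)^\ell$. For $|\eta|\le\eta_0$ with $\eta_0$ small, the map $\Theta_\eta(y)=y+\eta\psi(y)\mathbf e_1$ is a diffeomorphism of $\mathcal Z$. It preserves $[1/4,3/4]^\ell$ and is the identity outside this set. Both $\Theta_\eta$ and its inverse are smooth in $(\eta,y)$, so each derivative of $\Theta_\eta^{\pm1}-\mathrm{id}$ is $O(|\eta|)$.

Let $1/h\ge8$ be an integer and put $\eta=\eta_0h^{\alpha-1}$. Divide $\mathcal Z$ into cubes $Q=z_Q+h\mathcal Z$. For $\omega\in\{0,1\}^{h^{-\ell}}$, define
$$T_\omega(z)=z_Q+h\,\Theta_{\omega_Q\eta}\big((z-z_Q)/h\big)\quad(z\in Q),\qquad\nu_\omega=T_{\omega\sharp}\mathsf U_\ell .$$
The derivatives of order $j$ of $T_\omega^{\pm1}-\mathrm{id}$ are $O(h^{\alpha-j})$. Using this for $j\le\lceil\alpha\rceil$ bounds the Hölder norms uniformly in $h$ and $\omega$. Thus $(\mu_0,\nu_\omega)\in\mathcal P_\alpha$.

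*Separation.* By the Varshamov–Gilbert bound, there is a set $\Omega$ of at least $2^{h^{-\ell}/8}$ words, any two of which differ in at least $h^{-\ell}/8$ places. Fix a smooth $\varphi$ supported in $(0,1)^\ell$ with $\varphi(y)=y_1$ on $[1/4,3/4]^\ell$. For distinct $\omega,\omega'\in\Omega$, let $f(z)=\sum_Q(\omega_Q-\omega_Q')\varphi((z-z_Q)/h)$. Then
$$\int f\,d(\nu_\omega-\nu_{\omega'})=\sum_Q(\omega_Q-\omega_Q')^2h^\ell\eta\int\psi\ \gtrsim\ h^{\alpha-1}.$$
The Lipschitz constant of $f$ is $O(1/h)$, so $\mathscr W_1(\nu_\omega,\nu_{\omega'})\gtrsim h^\alpha$.

The Fourier transform of $e^{-\|z\|}$ is proportional to $(1+\|\xi\|^2)^{-(\ell+1)/2}$. The Hilbert space of this kernel on $\mathbb R^\ell$ is therefore the Sobolev space of order $(\ell+1)/2$. By Cauchy–Schwarz in the Fourier domain, $\|f\|_{\mathbb H}^2\lesssim\|f\|_{L_2}\|f\|_{W^{\ell+1,2}}\lesssim h^{-(\ell+1)}$. For $\alpha=1$, this gives $\mathrm{MMD}^2(\nu_\omega,\nu_{\omega'})\gtrsim h^{\ell+1}$.

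*Counting.* Put $\gamma=\alpha$ for $\mathscr W_1$ and $\gamma=\ell+1$ for $\mathrm{MMD}^2$. Suppose that every $\omega\in\Omega$ has an encoder $E_\omega\in\mathscr E$ with $\mathrm{diss}(E_{\omega\sharp}\mu_0,\nu_\omega)\le c_1h^\gamma$, where $c_1$ is a small constant. The triangle inequality and (2) give
$$\int\|E_\omega(x)-E_{\omega'}(x)\|_\infty\,d\mu_0(x)\ge2\epsilon\qquad(\omega\ne\omega')$$
for some $\epsilon\asymp h^\gamma$. The integrand is at most $1$, so it is at least $\epsilon$ on a set of mass at least $\epsilon$.

Draw $\lceil2h^{-\ell}/\epsilon\rceil$ points from $\mu_0$. The probability that some pair of encoders is not $\epsilon$-separated on these points is at most $(4/e^2)^{h^{-\ell}}<1$. So some choice of points separates all pairs. Lemma 19, at scale $\epsilon/3$, then gives
$$h^{-\ell}\lesssim WL_e\log W\log(1/h).$$
For $h^{-\ell}\asymp WL_e\log^3n$ and large $n$, this is false. Hence some $\nu_\omega$ has $\Delta_{\rm miss}\ge\lambda c_1h^\gamma\succsim W^{-\gamma/\ell}$. ∎

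**Proof of Theorem 13.** Part (a) follows from Lemmas 21 and 22.

Each $\mathcal P_\alpha$ contains $(\mu_0,\mathsf U_\ell)$, and the kernel in part (c) is characteristic and satisfies A2. If $W>n$, Lemma 22 gives $r_n\gtrsim1$. Otherwise, Lemmas 22 and 23 and inequality (5) give
$$r_n\succsim\max\{\sqrt{W/n},\,W^{-\alpha/\ell}\}\ge n^{-\frac1{2+\ell/\alpha}}\quad\text{for }\mathscr W_1,$$
$$r_n\succsim\max\{W/n,\,W^{-1-1/\ell}\}\ge n^{-\frac{\ell+1}{2\ell+1}}\quad\text{for }\mathrm{MMD}^2 .$$
The first bound and part (a) prove (b). The second proves (c). ∎

### C.6 Proofs from Section 5.5

**Proof of Theorem 15.** Every probability measure on $\mathcal Z$ is a measurable image of $\mathsf U_1$. The proof of Lemma 18(i), with $\mathsf U_1$ in place of $\mu$, gives a network $S:[0,1]\to\mathcal Z$ with $\mathscr W_1(S_\sharp\mathsf U_1,\nu)$ as small as we wish.

Apply Lemma 17 and then Lemma 16, with independent randomness. Neither construction depends on $\mu$. By (2), uniformly over $\mu\in\mathcal M$,
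$$\mathbb EV(\mu,\nu,G_R,E)\lesssim\mathscr W_1(S_\sharp\mathsf U_1,\nu)+\rho_N+1/R .$$
Since $\nu$ is non-atomic and $\mathcal Z$ is compact, $\chi_\nu(r)\to0$ as $r\to0$. Hence $N\to\infty$ as $R\to\infty$, and the right side can be made arbitrarily small. ∎

## D Supporting Results for Approximation Guarantees

**Lemma 24.** *Let $j\in\mathbb N$ and $\eta\in(0,1)$. Networks of depth and size $O(j)$ compute*

*(a) $\lfloor t\rfloor$, for all $t\in[0,2^j)$ with $\{t\}\le1-\eta$;*

*(b) $\Lambda(t)$, for all $t\in[0,2^j]$.*

**Proof.** (a) For $i=j-1,\dots,0$, replace $t$ by $t-2^i\,\Pi(1+(t-2^i)/\eta)$. At each step, $t-2^i$ is either nonnegative or at most $-\eta$. So the step subtracts $2^i$ exactly when $t\ge2^i$, and it preserves the fractional part. The final value is $\{t\}$. Subtract it from a copy of the input.

(b) On $[0,1]$, we have $\Lambda(t)=2\sigma(t)-4\sigma(t-1/2)$. Since $\Lambda(\Lambda(t))=\Lambda(2t)$, applying this map $j+1$ times to $2^{-j}t$ gives $\Lambda(t)$. ∎

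The next lemma is the classical dyadic estimate (see Weed and Bach, 2019), which needs only pairwise independence.

**Lemma 25.** *Let $Z_i\sim\nu_i$ be finitely many pairwise independent points of $\mathcal Z$. Let $w_i\in[0,1/N]$ sum to one. Put $P=\sum_iw_i\delta_{Z_i}$ and $\bar P=\sum_iw_i\nu_i$. Then $\mathbb E\mathscr W_1(P,\bar P)\lesssim\rho_N$ and $\mathbb E\,\mathrm{MMD}^2(P,\bar P)\le B^2/N$.*

**Proof.** The cross terms in the squared Hilbert norm have mean zero. So $\mathbb E\,\mathrm{MMD}^2(P,\bar P)\le B^2\sum_iw_i^2\le B^2/N$.

Likewise, $\operatorname{Var}P(Q)\le\bar P(Q)/N$ for every Borel set $Q$. Summing over the dyadic cubes of side $2^{-j}$ and using Cauchy–Schwarz gives
$$\mathbb E\sum_Q|P(Q)-\bar P(Q)|\le(2^{j\ell}/N)^{1/2}.$$
For a $1$-Lipschitz $f$, let $f_j$ take on each such cube the value of $f$ at its centre. Then $f_0$ is constant, $|f-f_j|\lesssim2^{-j}$ and $|f_j-f_{j-1}|\lesssim2^{-j}$. Telescoping up to level $J$ gives
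$$\mathbb E\mathscr W_1(P,\bar P)\lesssim2^{-J}+N^{-1/2}\sum_{j=1}^J2^{j(\ell/2-1)} .$$
Take $2^J\asymp N^{1/\ell}$. ∎

## E Supporting Results from the Literature

**Lemma 26** (CB, Appendix B.1; see also Nakada and Imaizumi, 2020). *Let $\mathcal S\subseteq[0,1]^k$ be compact, with upper Minkowski dimension less than $s$. Let $f\in\mathscr H^\alpha([0,1]^k,\mathbb R,C)$. For all small $\epsilon$, a network of depth $O(\log(1/\epsilon))$ and size $O(\epsilon^{-s/\alpha}\log(1/\epsilon))$ approximates $f$ within $\epsilon$ uniformly on $\mathcal S$. The constants depend only on $\mathcal S,s,\alpha,k,C$.*

CB state this for functions on $\mathbb R^k$. The form above follows by Hölder extension, and by mollification when $\alpha$ is an integer.

**Lemma 27** (Bernstein's theorem; Opschoor, Schwab and Zech, 2022, Section 3). *Let $f$ be real-analytic in a neighbourhood of $[0,1]^k$. For all small $\epsilon$, it can be approximated uniformly within $\epsilon$ on $[0,1]^k$ by a polynomial of degree $O(\log(1/\epsilon))$. It can also be so approximated by a network whose depth and size are bounded by a power of $\log(1/\epsilon)$.*

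**Lemma 28.** *(a)* (Bartlett et al., 2019). *The real-valued ReLU networks on a fixed graph with $W\ge2$ parameters and $L$ layers have pseudo-dimension $O(WL\log W)$.*

*(b)* (Anthony and Bartlett, 1999, Theorem 12.2). *A class of $[0,1]$-valued functions of pseudo-dimension at most $D$ has an $\epsilon$-cover of cardinality at most $(1+n/\epsilon)^D$ in the maximum norm on any $n$ points.*

## References

- Anthony, M. and Bartlett, P. L. (1999). *Neural Network Learning: Theoretical Foundations*. Cambridge University Press.
- Bailey, B. and Telgarsky, M. (2018). Size-noise tradeoffs in generative networks. *NeurIPS*.
- Bartlett, P. L., Harvey, N., Liaw, C. and Mehrabian, A. (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR* 20.
- Bartlett, P. L., Maiorov, V. and Meir, R. (1998). Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation* 10.
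- Carter, J. L. and Wegman, M. N. (1979). Universal classes of hash functions. *J. Comput. Syst. Sci.* 18.
- Chakrabarty, A., Basu, A. and Das, S. (2023). Concurrent density estimation with Wasserstein autoencoders: some statistical insights. arXiv:2312.06591.
- Chakrabarty, A. and Das, S. (2021). Statistical regeneration guarantees of the Wasserstein autoencoder with latent space consistency. *NeurIPS*.
- Chakraborty, S. and Bartlett, P. L. (2024). A statistical analysis of Wasserstein autoencoders for intrinsically low-dimensional data. *ICLR*; arXiv:2402.15710.
- Chakraborty, S. and Bartlett, P. L. (2025). On the statistical properties of generative adversarial models for low intrinsic data dimension. *JMLR* 26.
- Chu, C., Zhmoginov, A. and Sandler, M. (2017). CycleGAN, a master of steganography. arXiv:1712.02950.
- Hayakawa, S., Oberhauser, H. and Lyons, T. (2022). Positively weighted kernel quadrature via subsampling. *NeurIPS*.
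- He, Z. and Owen, A. B. (2016). Extensible grids: uniform sampling on a space filling curve. *J. R. Stat. Soc. B* 78.
- Huang, J., Jiao, Y., Li, Z., Liu, S., Wang, Y. and Yang, Y. (2022). An error analysis of generative adversarial networks for learning distributions. *JMLR* 23.
- Impagliazzo, R., Levin, L. A. and Luby, M. (1989). Pseudo-random generation from one-way functions. *STOC*.
- Kingma, D. P. and Welling, M. (2014). Auto-encoding variational Bayes. *ICLR*.
- Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. *COLT*.
- Liu, H., Havrilla, A., Lai, R. and Liao, W. (2023). Deep nonparametric estimation of intrinsic data structures by chart autoencoders: generalization error and robustness. arXiv:2303.09863.
- Nakada, R. and Imaizumi, M. (2020). Adaptive approximation and generalization of deep neural network with intrinsic dimensionality. *JMLR* 21.
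- Opschoor, J. A. A., Schwab, C. and Zech, J. (2022). Exponential ReLU DNN expression of holomorphic maps in high dimension. *Constructive Approximation* 55.
- Rubenstein, P. K., Schölkopf, B. and Tolstikhin, I. (2018). On the latent space of Wasserstein auto-encoders. arXiv:1802.03761.
- Stéphanovitch, A., Aamari, E. and Levrard, C. (2024). Wasserstein generative adversarial networks are minimax optimal distribution estimators. *Annals of Statistics* 52.
- Telgarsky, M. (2016). Benefits of depth in neural networks. *COLT*.
- Tolstikhin, I., Bousquet, O., Gelly, S. and Schölkopf, B. (2018). Wasserstein auto-encoders. *ICLR*.
- Vardi, G., Yehudai, G. and Shamir, O. (2022). Width is less important than depth in ReLU neural networks. *COLT*.
- Weed, J. and Bach, F. (2019). Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. *Bernoulli* 25.
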